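\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\eps}{\epsilon}

\title{A Counting Proof of Convergence of the Double Oracle Algorithm
in Continuous Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The double oracle algorithm solves a finite zero-sum game because it
eventually runs out of new strategies. Adam, Hor\v{c}\'ik, Kasl, and Kroupa
showed that it also converges in every continuous zero-sum game with compact
strategy sets. Their proof analyzes weak limits of the iterates and derives
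finite termination from that analysis. We prove their theorem in full by the
argument used for finite games. The strategy sets are cut into finitely many
small cells, and the algorithm runs out of new cells. Termination is then
immediate, and the statement about weak limits needs only the definition of
weak convergence and the classical selection theorem. The same count bounds
the number of iterations.
\end{abstract}

\section{Introduction}

A game with too many strategies to list can often be solved by generating
strategies on demand. The double oracle algorithm \citep{McMahan03} solves a
small subgame, adds a best response of each player, and repeats. In a finite
game it must stop, since every iteration but the last adds a new strategy.

With infinitely many strategies, new best responses may appear forever.
\citet{Adam21} nevertheless proved convergence for all two-person zero-sum
games with compact strategy sets and a continuous utility function. They take
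a weak limit of subgame equilibria and establish the equilibrium inequalities
on the closure of the generated strategies. A further subsequence of best
responses extends these inequalities to all strategies, and finite termination
is deduced last. The only other proof of the whole theorem known to us is that
of \citet{Kroupa21}, who follow the same plan for multiplayer games.
\citet{Assos23} analyze a different, alternating version of the algorithm by
means of combinatorial dimensions from learning theory.

The closest precursor of our proof is due to \citet[Theorem~12]{Carvalho20}.
They show that their sampled generation method finds an $\eps$-equilibrium,
$\eps>0$, of a bounded integer programming game with $L$-Lipschitz payoffs,
because each added strategy lies more than $\eps/L$ away from the earlier ones.
Their theorem covers neither merely continuous payoffs nor the limits of
infinite runs. Similar packing arguments are familiar from cutting-plane
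methods \citep{Kelley60,Mutapcic09}. Grouping strategies with nearly equal
payoffs into finitely many classes is also a classical device \citep{Wald50},
which \citet{LeRoux14} uses to prove termination of $\eps$-improvement
dynamics. We claim neither of these ideas as new.

This paper shows that a single count of this kind yields all three assertions
of the theorem of \citet{Adam21}, stated below as Theorem~\ref{thm:main}. The
simplification comes from reversing the order of their argument. We first show,
using only finite averages, that the gap between the upper and lower estimates
of the value tends to zero. A weak limit is taken afterwards, in one inequality
that is linear in the mixed strategies.

\section{Basic Notions}

We keep the setting and notation of \citet{Adam21}.

\subsection{Continuous Games}

A \emph{continuous game} $\calG=(X,Y,u)$ consists of nonempty compact sets
$X\subseteq\R^m$ and $Y\subseteq\R^n$ and a continuous function
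$u\colon X\times Y\to\R$. Player~1 picks $x\in X$, Player~2 picks $y\in Y$,
and Player~2 pays $u(x,y)$ to Player~1. The game is \emph{finite} if $X$ and
$Y$ are finite. Restricting $u$ to nonempty compact subsets of $X$ and $Y$
gives a \emph{subgame}.

\emph{Mixed strategies} are Borel probability measures on $X$ and on $Y$. They
form the sets $\Delta_X$ and $\Delta_Y$. For
$(p,q)\in\Delta\coloneqq\Delta_X\times\Delta_Y$ we write
\[
U(p,q)\coloneqq\int_{X\times Y}u\,\mathrm{d}(p\times q),\qquad
U(x,q)\coloneqq\int_Y u(x,\cdot)\,\mathrm{d}q,\qquad
U(p,y)\coloneqq\int_X u(\cdot,y)\,\mathrm{d}p.
\]
Weak convergence of mixed strategies is recalled in Appendix~\ref{app:weak}.

\subsection{Equilibria in Continuous Games}

Let $\eps\ge0$. A pair $(p^*,q^*)\in\Delta$ is an \emph{$\eps$-equilibrium} if
\[
U(p,q^*)-\eps\le U(p^*,q^*)\le U(p^*,q)+\eps
\qquad\text{for all }(p,q)\in\Delta.
\]
An \emph{equilibrium} is a $0$-equilibrium. We will use one standard test.

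\begin{proposition}\label{prop:test}
If $U(x,q^*)-U(p^*,y)\le\eps$ for all $x\in X$ and $y\in Y$, then $(p^*,q^*)$
is an $\eps$-equilibrium.
\end{proposition}
\begin{proof}
Integration with respect to $p\times q$ gives $U(p,q^*)-U(p^*,q)\le\eps$ for
all $(p,q)\in\Delta$. The choices $q=q^*$ and $p=p^*$ yield the two required
inequalities.
\end{proof}

\section{Double Oracle Algorithm}

Algorithm~\ref{alg:do} is the procedure studied by \citet{Adam21}. The subgame
equilibria exist by the minimax theorem for matrix games. The best responses
$x_{i+1}$ and $y_{i+1}$ exist because they optimize continuous functions on
compact sets. Whenever several choices are available, any of them may be made.

\begin{algorithm}[ht]
\caption{Double Oracle Algorithm}\label{alg:do}
\begin{algorithmic}[1]
\Require Continuous game $(X,Y,u)$, nonempty finite sets $X_1\subseteq X$ and
$Y_1\subseteq Y$, tolerance $\eps\ge0$
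\For{$i=1,2,\dots$}
\State Choose an equilibrium $(p_i^*,q_i^*)$ of the subgame $(X_i,Y_i,u)$
\State Choose $x_{i+1}\in X$ maximizing $U(\cdot,q_i^*)$ and $y_{i+1}\in Y$
minimizing $U(p_i^*,\cdot)$
\State $X_{i+1}\coloneqq X_i\cup\{x_{i+1}\}$,\quad
$Y_{i+1}\coloneqq Y_i\cup\{y_{i+1}\}$
\State $g_i\coloneqq U(x_{i+1},q_i^*)-U(p_i^*,y_{i+1})$
\State \textbf{if} $g_i\le\eps$ \textbf{then} stop and return $(p_i^*,q_i^*)$
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{gap} $g_i$ is written $\overline v_i-\underline v_i$ by
\citet{Adam21}. Line~2 gives $U(x,q_i^*)\le U(p_i^*,q_i^*)\le U(p_i^*,y)$
within the subgame, and line~3 optimizes over the whole game. Hence
\begin{align}
U(x,q_i^*)-U(p_i^*,y)&\le 0
  &&\text{for all }x\in X_i,\ y\in Y_i, \label{eq:sub}\\
U(x,q_i^*)-U(p_i^*,y)&\le g_i
  &&\text{for all }x\in X,\ y\in Y. \label{eq:all}
\end{align}

\begin{theorem}[\citealp{Adam21}]\label{thm:main}
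Let Algorithm~\ref{alg:do} be run on a continuous game $\calG$.
\begin{enumerate}
\item If $\calG$ is finite and $\eps=0$, it stops and returns an equilibrium.
\item If $\eps=0$, it either stops and returns an equilibrium, or generates an
infinite sequence $(p_i^*,q_i^*)$. This sequence has a weakly convergent
subsequence, and the limit of every such subsequence is an equilibrium.
\item If $\eps>0$, it stops and returns a finitely supported
$\eps$-equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
If the algorithm stops, its output is supported on the finite sets $X_i$ and
$Y_i$, and it is an $\eps$-equilibrium by \eqref{eq:all} and
Proposition~\ref{prop:test}.

Let $\eta>0$. Partition $X$ and $Y$ into finitely many \emph{cells} so that
moving either argument of $u$ within its cell changes $u$ by at most $\eta/2$.
Any sufficiently fine grid will do, since $X$ and $Y$ are bounded and $u$ is
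uniformly continuous. If $\calG$ is finite, we also allow $\eta=0$, with single
points as cells.

Suppose that $x_{i+1}$ shares a cell with some $x\in X_i$ and that $y_{i+1}$
shares a cell with some $y\in Y_i$. Averaging the bound $\eta/2$ over $q_i^*$
and over $p_i^*$, and then using \eqref{eq:sub}, we get
\[
g_i=U(x_{i+1},q_i^*)-U(p_i^*,y_{i+1})
\le U(x,q_i^*)-U(p_i^*,y)+\eta\le\eta.
\]
So every iteration with $g_i>\eta$ adds a strategy to a previously unoccupied
cell. This happens at most once per cell, and therefore
\begin{equation}\label{eq:count}
g_i>\eta\quad\text{for only finitely many }i.
\end{equation}

\emph{Items 1 and 3.} By \eqref{eq:count} with $\eta=\eps$, the algorithm
stops.

\emph{Item 2.} Suppose that the algorithm never stops. Then all gaps are
positive, and $g_i\to0$ because \eqref{eq:count} holds for every $\eta>0$. Like
any sequence in $\Delta$, the iterates have a weakly convergent subsequence
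(Proposition~\ref{prop:select}). Let $(p^*,q^*)$ be the limit of any such
subsequence, and fix $x\in X$ and $y\in Y$. The functions $u(x,\cdot)$ and
$u(\cdot,y)$ are continuous, so passing to the limit in \eqref{eq:all} along
the subsequence gives
\[
U(x,q^*)-U(p^*,y)\le0.
\]
By Proposition~\ref{prop:test}, $(p^*,q^*)$ is an equilibrium.
\end{proof}

Several steps of the proofs of \citet{Adam21} and \citet{Kroupa21} are no
longer needed.
\begin{itemize}
\item Finite termination uses no topology on mixed strategies, and finite games
need no separate lemma.
\item The closures of $\bigcup_i X_i$ and $\bigcup_i Y_i$ do not appear, and no
convergent subsequence of best responses is extracted.
\item Joint continuity of $U$ under weak convergence is not used. The only
integrals passed to the limit have fixed integrands.
\item Compactness of $\Delta$ serves only for the clause of Item~2 that asserts
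the existence of a convergent subsequence.
\end{itemize}
The proof also shows that $g_i\to0$ along the whole of an infinite run, and it
bounds the number of iterations; see Appendix~\ref{app:more}.

\section{Conclusions}

The double oracle algorithm converges in continuous games for the same reason
as in finite games, with cells in place of strategies. Counting the cells also
gives a worst-case answer, for Lipschitz games, to the question of
\citet{Adam21} about the speed of convergence. It does not explain the much
faster convergence seen in their experiments.

\appendix

\section{Weak Convergence of Measures}\label{app:weak}

A sequence $(p_i)$ in $\Delta_X$ \emph{converges weakly} to $p\in\Delta_X$ if
$\int f\,\mathrm{d}p_i\to\int f\,\mathrm{d}p$ for all $f$ in the space $C(X)$
of continuous real functions on $X$. The definition for $\Delta_Y$ is the same,
and a sequence in $\Delta$ converges weakly if both of its components do. The
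following is the compact case of the selection theorem of Helly and Prokhorov
\citep{Billingsley68}. The earlier proofs quote it. We include its usual proof
for completeness.

\begin{proposition}\label{prop:select}
Every sequence $(p_i,q_i)$ in $\Delta$ has a weakly convergent subsequence.
\end{proposition}
\begin{proof}
There are countably many monomials, each bounded on $X$. Diagonal selection
gives a subsequence along which $\int f\,\mathrm{d}p_i$ converges for every
monomial $f$. Polynomials are uniformly dense in $C(X)$ by the
Stone--Weierstrass theorem, so the integrals converge for every $f\in C(X)$.
Their limit is a positive linear functional on $C(X)$ that maps $1$ to $1$. By
the Riesz representation theorem, every such functional is the integral with
respect to some $p\in\Delta_X$. Repeat the selection for $(q_i)$ within this
subsequence.
\end{proof}

\section{Additional Results}\label{app:more}

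Nothing in this appendix is needed for Theorem~\ref{thm:main}. Distances are
measured in the maximum norm.

\begin{proposition}\label{prop:bound}
If the partitions in the proof of Theorem~\ref{thm:main} have $N$ cells in
total for $\eta=\eps$, then Algorithm~\ref{alg:do} stops within $N-1$
iterations. In particular, let $X\subseteq[0,1]^m$, $Y\subseteq[0,1]^n$, and
$\eps,L>0$. If $u$ is $L$-Lipschitz in each argument, then the number of
iterations is at most
\[
\lceil 2L/\eps\rceil^m+\lceil 2L/\eps\rceil^n-1.
\]
\end{proposition}
\begin{proof}
The sets $X_1$ and $Y_1$ together occupy at least two cells, and every
iteration but the last occupies a new one. In the Lipschitz case, cut both unit
cubes into cubes of side $1/\lceil 2L/\eps\rceil\le\eps/(2L)$.
\end{proof}

For $m=n$, the order $\eps^{-m}$ cannot be improved when ties are broken
arbitrarily. The following example adapts the incrementing game of
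\citet{Zhang24} to the continuous zero-sum setting.

\begin{example}
Let $X=Y=[0,1]^m$, let $k$ be a positive integer, and put $h\coloneqq1/k$ and
$\eps\coloneqq h/2$. List the points of the grid $\{0,h,\dots,1\}^m$ as
$z_1,\dots,z_M$, where $M=(k+1)^m$. Define
\[
S\coloneqq\{(z_{a+1},z_a)\mid 1\le a<M\},\qquad
u(x,y)\coloneqq\max\{0,\ h-\operatorname{dist}((x,y),S)\}.
\]
Then $u$ is $1$-Lipschitz and $0\le u\le h$. Distinct grid points are at least
$h$ apart, so $u(z_a,z_b)$ equals $h$ if $a=b+1$ and $0$ otherwise.

Start from $X_1=Y_1=\{z_1\}$, and suppose that $X_i=Y_i=\{z_1,\dots,z_i\}$ with
$i<M$. The pure profile $(z_i,z_i)$ is an equilibrium of this subgame, since
$u(z_a,z_i)=0\le u(z_i,z_b)$ for all $a,b\le i$. The point $z_{i+1}$ is a best
response for both players, since $u(z_{i+1},z_i)=h$ and $u(z_i,z_{i+1})=0$.
With these choices $g_i=h>\eps$ for all $i<M$, so the run takes at least
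$M>(2\eps)^{-m}$ iterations.
\end{example}

\begin{thebibliography}{99}

\bibitem[Adam et~al.(2021)]{Adam21}
Adam, L.; Hor\v{c}\'ik, R.; Kasl, T.; and Kroupa, T. 2021.
Double oracle algorithm for computing equilibria in continuous games.
In \emph{Proceedings of the 35th AAAI Conference on Artificial Intelligence},
5070--5077. arXiv:2009.12185.

\bibitem[Assos et~al.(2023)]{Assos23}
Assos, A.; Attias, I.; Dagan, Y.; Daskalakis, C.; and Fishelson, M. 2023.
Online learning and solving infinite games with an ERM oracle.
arXiv:2307.01689.

\bibitem[Billingsley(1968)]{Billingsley68}
Billingsley, P. 1968.
\emph{Convergence of Probability Measures}. New York: Wiley.

\bibitem[Carvalho et~al.(2020)]{Carvalho20}
Carvalho, M.; Lodi, A.; and Pedroso, J.~P. 2020.
Computing Nash equilibria for integer programming games.
arXiv:2012.07082.

\bibitem[Kelley(1960)]{Kelley60}
Kelley, J.~E. 1960.
The cutting-plane method for solving convex programs.
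\emph{Journal of the Society for Industrial and Applied Mathematics} 8(4):
703--712.

\bibitem[Kroupa and Votroubek(2021)]{Kroupa21}
Kroupa, T.; and Votroubek, T. 2021.
Multiple oracle algorithm to solve continuous games.
arXiv:2109.04178.

\bibitem[Le~Roux(2014)]{LeRoux14}
Le~Roux, S. 2014.
On terminating improvement in two-player games.
arXiv:1409.6489.

\bibitem[McMahan et~al.(2003)]{McMahan03}
McMahan, H.~B.; Gordon, G.~J.; and Blum, A. 2003.
Planning in the presence of cost functions controlled by an adversary.
In \emph{Proceedings of the 20th International Conference on Machine Learning},
536--543.

\bibitem[Mutapcic and Boyd(2009)]{Mutapcic09}
Mutapcic, A.; and Boyd, S. 2009.
Cutting-set methods for robust convex optimization with pessimizing oracles.
\emph{Optimization Methods \& Software} 24(3): 381--406.

\bibitem[Wald(1950)]{Wald50}
Wald, A. 1950.
\emph{Statistical Decision Functions}. New York: Wiley.

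\bibitem[Zhang and Sandholm(2024)]{Zhang24}
Zhang, B.~H.; and Sandholm, T. 2024.
Exponential lower bounds on the double oracle algorithm in zero-sum games.
In \emph{Proceedings of the 33rd International Joint Conference on Artificial
Intelligence}. arXiv:2405.06797.

\end{thebibliography}
\end{document}
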